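# LOCAL CONVEX HULLS AS DOMINATING SETS, WITH SOME APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizosa and Frenk obtain a dominating set for a family of convex functions on $\mathbb R^n$ as the convex hull of dominating sets for all subfamilies of $n$ functions. We show that this global hull is not needed. For a finite family of quasiconvex functions and $n\ge2$, it suffices to form the hull separately within each subfamily of at most $2n-1$ functions and to take the union.

The number $2n-1$ can be replaced by $\lceil 3n/2\rceil$ if every point is dominated by one whose own dominators form a set of dimension at most $\lceil n/2\rceil+1$. This always holds for $n\le3$, and $\lceil 3n/2\rceil$ cannot be lowered in any dimension. After taking closures, the results extend to infinite families of lower semicontinuous functions under boundedness assumptions. Applications to Regression and Location are given.

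**Keywords:** Dominating set, Quasiconvexity, Helly's theorem, Regression, Location.

## 1 Introduction

Let $X\subset\mathbb R^n$ be nonempty, closed and convex, and let $(f_i)_{i\in I}$, with $|I|\ge n$, be a family of real-valued, lower semicontinuous, quasiconvex functions on $X$. Many models in Location and Regression take the form

$$\inf\{\Phi((f_i(x))_{i\in I}) : x\in X\},\tag{$P_\Phi$}$$

where $\Phi$ is componentwise nondecreasing. Whatever $\Phi$ may be, the search can be confined to a *dominating set*: a subset of $X$ which contains, for each $x\in X$, a point at least as good as $x$ for all the $f_i$.

Suppose that a dominating set $K_J$ is known for each subfamily $J$ of $n$ functions. Carrizosa and Frenk [1, Theorems 2.2 and 2.3] proved that the convex hull of all the $K_J$ is dominating if $I$ is finite. They also proved that its closure is dominating for arbitrary $I$ if some $f_i$ has bounded lower level sets. In Linear Regression this gives the smallest convex dominating set. Even there, however, almost all of the hull may be superfluous (Example 3.1).

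Nonconvex descriptions are known for efficient sets. Ward [2] showed, for convex objectives, that solutions on the boundary of the efficient set are efficient for subproblems with at most $n$ objectives. Plastria [3] expressed the weakly efficient set of a quasiconvex problem as the union of those of its subproblems with $n+1$ objectives. Under further assumptions he obtained it as a linear enclosure of those with $n$ objectives. These results use the entire efficient or weakly efficient sets of the subproblems. A dominating set $K_J$ may be far smaller, even a single point, and the choices for different $J$ need not be related. In this setting the number $n+1$ turns out to be insufficient for every $n\ge3$.

Our purpose is to strengthen the conclusion of [1] without changing its hypotheses. Consider

$$L_s=\bigcup_{|S|\le s}\operatorname{conv}\Big(\bigcup_{J\subset S,\ |J|=n}K_J\Big).$$

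This set lies in the hull of [1], and by Carathéodory's theorem it equals that hull for $s=n(n+1)$. For finite $I$ and $n\ge2$ we prove the following.

* $L_{2n-1}$ is always dominating.
* $L_{\lceil 3n/2\rceil}$ is dominating if the tie dimension of the family (Definition 2.2) is at most $\lceil n/2\rceil+1$.
* $L_{\lceil 3n/2\rceil-1}$ need not be dominating, even for convex functions with tie dimension $0$.

With closures, the first statement holds for infinite $I$ under the hypothesis of [1], and the second holds if the union of the $K_J$ is bounded. We also determine how these bounds improve when dominating sets for fewer than $n$ functions are available. For $n\ge4$ and unrestricted tie dimension, the best value of $s$ lies between $\lceil 3n/2\rceil$ and $2n-1$, and we do not determine it.

The proof combines two classical ideas. One is the homotopy argument behind fixed point theorems for inward maps [4], applied to points attached to the faces of a polytope as in [5]. The other is Reay's decomposition of positive bases [6], which Bárány [7] has used for other Helly-type questions. We prove the versions that we need.

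We write $\operatorname{conv}$ for convex hull, $\operatorname{cl}$ for closure, $\operatorname{dist}$ for Euclidean distance and $[x,y]$ for a segment. For a family of sets $(C_i)$, we put $C_B=\bigcap_{i\in B}C_i$.

## 2 Dominance by local hulls

We use the terminology of [1].

**DEFINITION 2.1** *For $J\subset I$ and $x\in X$ let*
$$D_J(x)=\{y\in X: f_j(y)\le f_j(x)\ \text{for all } j\in J\}.$$
*A set $K\subset X$ is $J$-dominating if it meets $D_J(x)$ for every $x\in X$. A function is inf-bounded if all its lower level sets are bounded.*

The sets $D_J(x)$ are closed and convex, and they contain $x$.

**DEFINITION 2.2** *The tie dimension of $(f_i)_{i\in I}$ is the least integer $e$ for which $\{y\in X:\dim D_I(y)\le e\}$ is $I$-dominating.*

Clearly $0\le e\le n$. To explain the name, suppose that some $f_i$ is inf-bounded. The sets $D_I(x)$ are then compact, so by Zorn's lemma each contains a point $y$ for which $D_I(y)$ is minimal under inclusion. Such a point is efficient, and $D_I(y)$ consists of the points with the same objective values as $y$. Hence $e$ is the largest dimension of a set of tied efficient points. In particular, $e=0$ if in addition one of the functions is strictly convex.

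Fix an integer $\ell$ with $1\le\ell\le n$, and suppose that a $J$-dominating set $K_J$ is given for every $J\subset I$ with $\ell\le|J|\le n$. The setting of [1] and of the Introduction is $\ell=n$.

**DEFINITION 2.3** *The local hull of a finite set $S\subset I$ is*
$$H_S=\operatorname{conv}\bigcup\{K_J: J\subset S,\ \ell\le|J|\le n\},$$
*and $L_s$ is the union of the sets $H_S$ with $|S|\le s$.*

Note that $H_T\subset H_S\subset X$ for $T\subset S$. Our first lemma is the argument of [1].

**LEMMA 2.1** *If $S$ is finite and $|S|\ge\ell$, then $H_S$ is $S$-dominating.*

PROOF. If $|S|\le n$, then $K_S\subset H_S$. Otherwise, fix $x\in X$ and consider the convex sets $H_S$ and $D_{\{i\}}(x)$, $i\in S$. Any $n+1$ of them have a common point, namely $x$ or a point of some $K_J\cap D_J(x)$. Helly's theorem gives a point common to all of them. □

The next two lemmas concern convex sets only. The first says that witnesses for the intersections of at most $d$ sets in dimension $d$ surround the total intersection.

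**LEMMA 2.2** *Let $E$ be an affine space of dimension $d\ge1$, and let $C_i$, $i\in I$, be compact convex subsets of $E$ with $P=C_I\ne\emptyset$. For every $B\subset I$ with $1\le|B|\le d$, let $p_B\in C_B$. Suppose that a closed set $W\subset E$ is disjoint from $P$ and contains*
$$\operatorname{conv}\{p_{B'}:\emptyset\ne B'\subset B\}$$
*for every such $B$. Then $P$ lies in a bounded component of $E\setminus W$. In particular, every half-line in $E$ starting in $P$ meets $W$.*

PROOF. Place the origin in $P$. Each $C_i$ is an intersection of closed halfspaces. Start with the facet inequalities of a simplex containing one of the $C_i$. By compactness, we can add finitely many inequalities to obtain affine functions $h_1,\dots,h_r$ and indices $i(1),\dots,i(r)$ such that

* $h_j\le0$ on $C_{i(j)}$, and
* $\{y:h_j(y)\le0 \text{ for all } j\}$ is bounded and disjoint from $W$.

For sufficiently small $\eta_1,\dots,\eta_r>0$, the polytope
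$$Q=\{y\in E:h_j(y)\le\eta_j\text{ for all }j\}$$
is still disjoint from $W$, and it contains $P$ in its interior. Any $d+1$ of the $h_j$ map $E$ into a proper affine subspace of $\mathbb R^{d+1}$. We may therefore choose the $\eta_j$ so that no point satisfies more than $d$ of the equations $h_j=\eta_j$.

For a nonempty proper face $F$ of $Q$, put
$$B(F)=\{i(j):h_j=\eta_j\text{ on }F\}.$$
Then $1\le|B(F)|\le d$, and $F\subset F'$ implies $B(F')\subset B(F)$. Let $\varphi:\partial Q\to E$ send the barycenter of each $F$ to $p_{B(F)}$ and be affine on each simplex of the barycentric subdivision. These simplices correspond to chains of faces, so $\varphi(\partial Q)\subset W$.

Suppose that $y\in\partial Q$ and $h_j(y)=\eta_j$. The same equation holds at every vertex of the smallest simplex containing $y$, and hence on each face $F$ whose barycenter is such a vertex. For these faces $p_{B(F)}\in C_{i(j)}$. Thus
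$$h_j(y)=\eta_j\quad\Longrightarrow\quad h_j(\varphi(y))\le0.\tag{1}$$

It follows that $\varphi(y)\ne\lambda y$ for all $y\in\partial Q$ and $\lambda\ge0$. Indeed, for $\lambda\le1$ the point $\lambda y$ lies in $Q$ and so not in $W$. For $\lambda>1$, choose $j$ with $h_j(y)=\eta_j$. Since $h_j(0)\le0$, we have $h_j(\lambda y)>\eta_j>0$, and (1) applies.

Consequently $(1-t)\varphi(y)-ty$, $0\le t\le1$, is a homotopy in $E\setminus\{0\}$ from $\varphi$ to the map $y\mapsto-y$. The latter is a homotopy equivalence from $\partial Q$ to $E\setminus\{0\}$, and a sphere is not contractible. Hence $\varphi$ is not homotopic to a constant in $E\setminus\{0\}$.

If the component of $0$ in the open set $E\setminus W$ were unbounded, it would contain a path $g$ from $0$ to a point outside $\operatorname{conv}\varphi(\partial Q)$. The maps $\varphi-g(t)$ would deform $\varphi$, within $E\setminus\{0\}$, to a map whose image lies in a convex set missing $0$. Such a map is homotopic to a constant, a contradiction. Since $P$ is connected, the lemma follows. □

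The second lemma lowers the dimension at a controlled cost in indices. For this lemma and the theorem after it, let $C_i$, $i\in I$, be compact convex subsets of a closed ball $R\subset\mathbb R^n$, with $P=C_I\ne\emptyset$, and put $C_\emptyset=R$.

**DEFINITION 2.4** *An affine subspace $E\supset P$ is $a$-forced if for every $\varepsilon>0$ there is a set $A\subset I$ with $|A|\le a$ such that $\operatorname{dist}(y,E)<\varepsilon$ for all $y\in C_A$.*

**LEMMA 2.3** *If $E$ is $a$-forced and $\dim E>\dim P$, then for some $k\ge2$ there is an $(a+k)$-forced subspace of dimension $\dim E-k+1$.*

PROOF. Place the origin in $P$, and for $u\in E$ define
$$\psi(u)=\inf_{i\in I}\ \max\{\langle u,y\rangle:y\in C_i\cap E\}.$$
This function is nonnegative, and it is Lipschitz because all $C_i$ lie in $R$. So $N=\{u\in E:\|u\|=1,\ \psi(u)=0\}$ is compact.

We claim that $0\in\operatorname{conv}N$. Given $v\in E$, choose $v_m\to v$ in $E\setminus\operatorname{span}P$. The point $v_m/m$ lies outside some $C_i\cap E$. Separation within $E$ gives a unit vector $u_m\in E$ with
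$$0\le\psi(u_m)\le\langle u_m,v_m\rangle/m.$$
Any cluster point $u$ of $(u_m)$ belongs to $N$ and satisfies $\langle u,v\rangle\ge0$. Thus $N$ is nonempty and cannot be strictly separated from $0$, which proves the claim.

Write $0=\sum_{j=1}^k\lambda_ju_j$ as a convex combination of points of $N$, with $k$ minimal. Then $k\ge2$, all $\lambda_j$ are positive, and the $u_j$ are affinely independent. They therefore span a linear space of dimension $k-1$, and
$$E'=\{y\in E:\langle u_j,y\rangle=0,\ j=1,\dots,k\}$$
has the required dimension. On $P$ all the forms $\langle u_j,\cdot\rangle$ are nonpositive and their weighted sum vanishes, so $P\subset E'$.

Let $\varepsilon>0$. If $y\in E$, $\eta>0$ and $\langle u_j,y\rangle\le\eta$ for all $j$, then also $\langle u_j,y\rangle\ge-\eta/\lambda_j$ for all $j$. For $\eta$ small enough, independently of $y$, this forces $\operatorname{dist}(y,E')<\varepsilon$. Since $\psi(u_j)=0$, there is thus a set $A'$ of at most $k$ indices such that the compact set
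$$Z=\{y\in C_{A'}:\operatorname{dist}(y,E')\ge\varepsilon\}$$
is disjoint from $E$. As $E$ is $a$-forced, $Z$ is disjoint from $C_A$ for some $A$ with $|A|\le a$. Every point of $C_{A\cup A'}$ is then at distance less than $\varepsilon$ from $E'$. □

We can now prove the geometric statement behind the main result. Put
$$\sigma(d)=\max\{\,n+\lceil\ell/2\rceil,\ d+\ell-1\,\}.$$

**THEOREM 2.1** *Let $q_S\in C_S$ be given for every finite $S\subset I$ with $|S|\ge\ell$, and let $s\ge\sigma(\dim P)$. If a closed set $L$ contains*
$$\operatorname{conv}\{q_T:T\subset S,\ |T|\ge\ell\}$$
*whenever $\ell\le|S|\le s$, then $L\cap P\ne\emptyset$.*

PROOF. Suppose that $L\cap P=\emptyset$. Start from $E=\mathbb R^n$, which is $a$-forced with $a=0$. Apply Lemma 2.3 repeatedly, as long as $a\le\ell-2$ and $\dim E>\dim P$. The process stops after $t\ge0$ steps at an $a$-forced subspace $E$ of dimension $d$. Each step raises $a$ by at least two and $a+d$ by exactly one, so
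$$a\ge2t,\qquad a+d=n+t.\tag{2}$$

*Case 1: $a\ge\ell-1$.* We first check that
$$\max\{a,\ell\}+d\le n+\lceil\ell/2\rceil\le s.\tag{3}$$
If $a=\ell-1$, then (2) gives
$$\ell+d=n+t+1\le n+\lfloor(\ell-1)/2\rfloor+1=n+\lceil\ell/2\rceil.$$
If $a\ge\ell$, then $t\ge1$, and the value of $a$ before the last step lay between $2(t-1)$ and $\ell-2$. Hence $t\le\ell/2$, and (3) follows from (2).

For each $m\ge1$ choose $A_m\subset I$ with $\ell\le|A_m|\le\max\{a,\ell\}$ such that $C_{A_m}$ lies within distance $1/m$ of $E$. For $B\subset I$ with $0\le|B|\le d$, put $p^m_B=q_{A_m\cup B}$. By Tychonoff's theorem, the sequence of families $(p^m_B)_B$ has a cluster point $(p_B)_B$ in a product of copies of $R$. Any finitely many of its coordinates are limits along a common subsequence. Since $L$ and the $C_i$ are closed, (3) yields
$$p_B\in C_B\cap E,\qquad \operatorname{conv}\{p_{B'}:B'\subset B\}\subset L\cap E.$$

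Fix $o\in P$. We have $p_\emptyset\in L\cap E$, so $p_\emptyset\ne o$ and $d\ge1$. Lemma 2.2 applies to the sets $C_i\cap E$ and the closed set
$$W=\{w\in E:[p_\emptyset,w]\subset L\}.$$
Hence the half-line $\{o+\lambda(o-p_\emptyset):\lambda\ge0\}$ contains a point $w\in W$. But then $o\in[p_\emptyset,w]\subset L$, a contradiction.

*Case 2: $a\le\ell-2$.* The stopping rule gives $d=\dim P$, so $d+\ell-1\le s$. Also $d\ge n-a\ge2$ by (2).

Take a boundary point $o$ of the compact set $P$ relative to $E$. Choose $z\in E\setminus P$ so close to $o$ that $[o,z]\cap L=\emptyset$, and choose $i^*$ with $z\notin C_{i^*}$. The half-line from $o$ through $z$ misses
$$W=L\cap E\cap C_{i^*},$$
because it misses $L$ up to $z$ and, by convexity, misses $C_{i^*}$ from $z$ onwards.

Since $a\le\ell-2$, we can choose $A_m\subset I$ with $i^*\in A_m$ and $|A_m|=\ell-1$ such that $C_{A_m}$ lies within distance $1/m$ of $E$. Pick $b_m\in I\setminus A_m$, and for $1\le|B|\le d$ define
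$$S_m(B)=\begin{cases}A_m\cup B,&\text{if }B\cap A_m=\emptyset,\\ A_m\cup B\cup\{b_m\},&\text{otherwise.}\end{cases}$$
The set $S_m(B)$ increases with $B$, and
$$\ell\le|S_m(B)|\le\ell-1+|B|\le s.$$
Put $p^m_B=q_{S_m(B)}$ and take a cluster point as in Case 1. Then
$$p_B\in C_B\cap E,\qquad\operatorname{conv}\{p_{B'}:\emptyset\ne B'\subset B\}\subset W.$$
By Lemma 2.2, the half-line from $o$ through $z$ meets $W$, a contradiction. □

We return to the functions $f_i$, with tie dimension $e$, and state the main result.

**THEOREM 2.2** *Let the $f_i$ be lower semicontinuous and quasiconvex, and let $K_J$ be $J$-dominating for every $J\subset I$ with $\ell\le|J|\le n$.*

*(a) If $I$ is finite, then $L_{\sigma(e)}$ is $I$-dominating.*

*(b) If $I$ is arbitrary and the union of the $K_J$ is bounded, then $\operatorname{cl}L_{\sigma(e)}$ is a compact $I$-dominating set.*

*(c) If $I$ is arbitrary and some $f_i$ is inf-bounded, then $\operatorname{cl}L_{\sigma(n)}$ is $I$-dominating.*

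*More precisely, for $x\in X$ and $s=\sigma(\dim D_I(x))$, the set $D_I(x)$ meets $L_s$ in case (a) and $\operatorname{cl}L_s$ in case (b).*

PROOF. We begin with the last assertion. By Lemma 2.1 we may choose $q_S\in H_S\cap D_S(x)$ for every finite $S$ with $|S|\ge\ell$.

In case (a), put
$$C_i=\operatorname{conv}\big(\{x\}\cup\{q_S:i\in S\}\big)\subset D_{\{i\}}(x).$$
Let $L$ be the union of the finitely many polytopes $\operatorname{conv}\{q_T:T\subset S,\ |T|\ge\ell\}$ with $\ell\le|S|\le s$. Then $L$ is closed and $L\subset L_s$.

In case (b), let $R$ be a closed ball containing $x$ and all the $K_J$. Put $C_i=D_{\{i\}}(x)\cap R$ and $L=\operatorname{cl}L_s\subset R\cap X$.

In both cases $q_S\in C_S$ and $x\in C_I\subset D_I(x)$. Theorem 2.1 shows that $L$ meets $D_I(x)$.

Statements (a) and (b) follow, since every $D_I(x)$ contains a point $y$ with $\dim D_I(y)\le e$, and $D_I(y)\subset D_I(x)$.

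For (c), fix $x$ and apply (a) to each finite subfamily with at least $n$ members. This shows that the closed sets $D_{\{i\}}(x)\cap\operatorname{cl}L_{\sigma(n)}$, $i\in I$, have the finite intersection property. One of them is compact, so they have a common point. □

For $\ell=n\ge2$ we have
$$\sigma(e)=\max\{\lceil3n/2\rceil,\ n+e-1\}\le\sigma(n)=2n-1.$$
Thus (a) and (c) strengthen Theorems 2.3 and 2.2 of [1], respectively, under the same hypotheses.

Moreover, if $(P_\Phi)$ has a unique optimal solution $x^*$, then $D_I(x^*)=\{x^*\}$. For finite $I$, this solution therefore lies in the local hull of at most $\lceil3n/2\rceil$ functions, whatever the value of $e$.

The following example shows that the term $n+\lceil\ell/2\rceil$ cannot be lowered for any $n$ and $\ell$.

**EXAMPLE 2.1** Let $X=\mathbb R^n$ and $I=\{\pm1,\dots,\pm n\}$, and consider the convex inf-bounded functions
$$f_{\pm t}(x)=\max\{0,\ \pm x_t,\ \|x\|_\infty-1\},\qquad t=1,\dots,n.$$
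The origin is their only common zero. Hence $e=0$, and every $I$-dominating set contains $0$.

For $J\subset I$ and $c>0$ define $v(J,c)\in\mathbb R^n$ by
$$v(J,c)_t=\begin{cases}0,&\text{if }t\in J,\ -t\in J,\\-1,&\text{if }t\in J,\ -t\notin J,\\1,&\text{if }t\notin J,\ -t\in J,\\c,&\text{if }t\notin J,\ -t\notin J.\end{cases}$$
All $f_j$ with $j\in J$ vanish at $v(J,1/n)$, so $K_J=\{v(J,1/n)\}$ is $J$-dominating.

Let $J\subset S$ with $|J|\ge\ell$ and $|S|<n+\lceil\ell/2\rceil$. Each of the $n$ terms of the inner product $\langle v(S,n),v(J,1/n)\rangle$ is at least $-1/n$. The $t$-th term equals $1$ in each of two situations:

* $S$ contains neither $t$ nor $-t$;
* $S$ contains exactly one of them, and that one lies in $J$.

At least one of these situations occurs for some $t$. Otherwise $|S|=n+r$, where $r$ is the number of pairs $\{t,-t\}$ contained in $S$, and $J$ lies in the union of these pairs. Then $2r\ge\ell$, contrary to the bound on $|S|$.

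It follows that $\langle v(S,n),\cdot\rangle\ge1/n$ on $H_S$. So the closed set $L_{n+\lceil\ell/2\rceil-1}$ misses $0$ and is not $I$-dominating. □

If $\ell\le3$, then $\sigma(n)=n+\lceil\ell/2\rceil$. In that case Theorem 2.2 is optimal in every dimension, with no restriction on ties. In the setting of [1], the optimal values for $n=1,2,3$ are therefore $2,3,5$.

For $\ell=1$ the example shows that $L_n$ need not be dominating. It becomes so once it is closed and its holes are filled. This is an analogue, for arbitrary dominating sets, of the boundary and enclosure results in [2, 3].

**THEOREM 2.3** *Let $\ell=1$, and assume the hypothesis of (a), (b) or (c) in Theorem 2.2. Let $\widehat W$ be the union of $W=\operatorname{cl}L_n$ and the bounded components of $\mathbb R^n\setminus W$. Then $\widehat W$ is $I$-dominating.*

PROOF. The set $\widehat W$ is closed, since its complement is a union of components of an open set. By separation, $\widehat W\subset\operatorname{cl}\operatorname{conv}W\subset X$.

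Fix $x\in X$ and a nonempty finite set $I'\subset I$. For $B\subset I'$ with $1\le|B|\le n$, choose $p_B\in K_B\cap D_B(x)$. For $i\in I'$ put $C_i=\operatorname{conv}(\{x\}\cup\{p_B:i\in B\})$. By Lemma 2.2, the set $C_{I'}$ either meets $W$ or lies in a bounded component of its complement. Hence $D_{I'}(x)$ meets $\widehat W$.

This settles the finite case. In the other two cases $\widehat W$ or some $D_{\{i\}}(x)$ is compact, and the finite intersection property completes the proof. □

If the $K_J$ are convex and increase with $J$, then $L_n=\bigcup_{|J|=n}K_J$, and Theorem 2.3 requires no convex hull at all.

We now specialize Theorem 2.2 to $n=\ell=2$, where triples of functions suffice.

## 3 A localization result in Regression with interval data

Consider $p\ge3$ observations $(x_i,Y_i)$, where the $x_i$ are distinct real numbers and the $Y_i$ are nonempty closed intervals. An interval may be a point, a tolerance range or, for a censored response, a half-line. The error of the line $y=ax+b$ at observation $i$ is the convex function
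$$\varepsilon_i(a,b)=\operatorname{dist}(ax_i+b,\,Y_i).$$

**LEMMA 3.1** *For each pair $\{i,j\}$, let $v_{ij}\in\mathbb R^2$ be the coefficient vector of any line with zero error at observations $i$ and $j$. Then*
$$T=\bigcup_{i<j<k}\operatorname{conv}\{v_{ij},v_{ik},v_{jk}\}$$
*is dominating for $\varepsilon_1,\dots,\varepsilon_p$. If every $Y_i$ is a point, then $T$ is contained in every dominating set.*

PROOF. The singleton $\{v_{ij}\}$ is $\{i,j\}$-dominating, so the first assertion follows from Theorem 2.2(a).

Now let $Y_i=\{y_i\}$ and $r_i(a,b)=ax_i+b-y_i$. For distinct $i,j,k$ there are nonzero numbers $c_i,c_j,c_k$ such that $c_ir_i+c_jr_j+c_kr_k$ is a constant $\kappa\ge0$. At each vertex of the corresponding triangle, two of the three terms vanish and the third equals $\kappa$. So all three terms are nonnegative at any point $v$ of the triangle.

If $w$ dominates $v$, then
$$c_hr_h(w)\le|c_hr_h(w)|\le c_hr_h(v),\qquad h=i,j,k.$$
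The two outer expressions both sum to $\kappa$, so equality holds throughout. Since $x_i\ne x_j$, this gives $w=v$. Hence every dominating set contains $v$. □

**REMARK 3.1** For point data, $T$ is the Pareto set, whose geometry was described in [8]. From the same sets $K_J$, Theorem 2.2 thus recovers the smallest dominating set, whereas [1] recovers its convex hull.

The difference between the two can be arbitrarily large.

**EXAMPLE 3.1** For small $\delta>0$ take the observations $(0,0)$, $(1,0)$, $(\delta,\delta)$ and $(1-\delta,\delta)$. Then $v_{12}=(0,0)$, $v_{13}=(1,0)$ and $v_{24}=(-1,1)$, so every convex dominating set has area at least $1/2$. The points $v_{14},v_{23},v_{34}$ are within $O(\delta)$ of the origin, and no triangle of $T$ has both $v_{13}$ and $v_{24}$ as vertices. Hence $T$ has area $O(\delta)$. □

## 4 A localization result in Location with demand regions

Let $\gamma$ be a norm on $\mathbb R^2$, and let $A_i$, $i\in I$, with $|I|\ge3$, be nonempty compact convex demand regions. The distance from a facility at $x$ to region $i$ is
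$$\gamma_i(x)=\min_{a\in A_i}\gamma(x-a).$$
When the regions are points, their closed convex hull is dominating, by the theorem of Wendell and Hurter [9]. For general regions, let $z_{ij}$ be any point of $A_i$ nearest to $A_j$. By [1, Lemma 4.2], the closed convex hull of all the $z_{ij}$ is dominating. We can replace it by a union of polygons with at most six vertices each.

**LEMMA 4.1** *The closure of*
$$\bigcup_{i,j,k\ \mathrm{distinct}}\operatorname{conv}\{z_{ij},z_{ji},z_{ik},z_{ki},z_{jk},z_{kj}\}$$
*is dominating for $(\gamma_i)_{i\in I}$. For finite $I$ the closure may be omitted.*

PROOF. The functions $\gamma_i$ are convex, continuous and inf-bounded. As observed in [1], the segment $[z_{ij},z_{ji}]$ is $\{i,j\}$-dominating.

To see this directly, let $\delta$ be the $\gamma$-distance between $A_i$ and $A_j$. For any $x$ we have $\gamma_i(x)+\gamma_j(x)\ge\delta$. So some $t\in[0,1]$ satisfies $t\delta\le\gamma_i(x)$ and $(1-t)\delta\le\gamma_j(x)$. At $y=(1-t)z_{ij}+tz_{ji}$, convexity gives $\gamma_i(y)\le t\delta$ and $\gamma_j(y)\le(1-t)\delta$.

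The lemma now follows from Theorem 2.2(a) and (c) with $n=\ell=2$. □

## 5 Conclusions

Dominating sets for subproblems with $n$ functions need only be combined within small groups of functions. Under the hypotheses of Carrizosa and Frenk, groups of size $2n-1$ suffice for $n\ge2$. Groups of size $\lceil3n/2\rceil$ suffice when the tie dimension is at most $\lceil n/2\rceil+1$, provided that the family is finite or the given sets have a bounded union. Closures are taken for infinite families. No smaller size works in general, even with tie dimension zero.

It remains open whether ties of larger dimension can force groups of more than $\lceil3n/2\rceil$ functions. The first undecided case is $n=e=4$, where the general bound is $7$ and we do not know whether $6$ suffices.
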